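# POLICY ITERATION UNDER PARAMETER IMPRECISION: AN ITERATION BOUND FREE OF THE NUMBER OF ACTIONS

Claude

*Autonomous unpublished manuscript*

White and El-Deib proved that their set-valued policy iteration algorithm solves a finite, discounted dynamic program with imprecise rewards in finitely many iterations. Let the program have $n$ states, $m$ state-action pairs and discount factor $\beta$, and let $\tau=1/(1-\beta)\ge3$. We give a deterministic modification that finds the exact solution, for all parameter values at once, in $O(n\tau\ln\tau)$ iterations, whatever the numbers of actions and parameters. Each iteration evaluates polynomially many extra policies per parameter value. For a fixed discount factor and a precise parameter, the trade-off between extra policies and iterations has optimal order in a policy evaluation model, once the budget exceeds a fixed polynomial. We also determine the worst case of the unmodified algorithm as $\tau\to\infty$ with $m\ge\tau^4$. It is $(\frac12+o(1))m\tau\ln\tau$ iterations if ties may be resolved arbitrarily, and $(\frac14+o(1))m\tau\ln\tau$ in the special case of Howard's algorithm.

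---

When the rewards of a dynamic program depend on a parameter known only to lie in a set, a solution is a collection of policies that attains the optimal value everywhere on that set. White and El-Deib (1986) compute such a collection by evaluating a set of policies, taking the pointwise maximum of their values, and replacing the set by the policies that are greedy for this maximum. Their Proposition 3 shows that the process is finite, because no set of policies can recur. They leave its computational analysis open.

Later work on this problem has mostly used other algorithms. Regan and Boutilier (2010) and Oh and Kim (2011) enumerate the nondominated policies one after another, and Alegre et al. (2023) prove finite convergence of a scheme based on generalized policy improvement.

More is known when the parameter is precise, in which case the algorithm reduces to that of Howard (1960). Following Ye (2011) and Hansen, Miltersen and Zwick (2013), Scherrer (2016) obtained the bound $(m-n)\lceil\tau\ln\tau\rceil$; see also Akian and Gaubert (2013). This is the best bound of its kind known to us. Linear dependence on $m$ is necessary for Howard's algorithm (Hansen 2012), and so is some dependence on $\tau$ (Hollanders, Delvenne and Jungers 2012; Zhong and Ye 2026). Graur, Sidford and Tu (2026) replace $m$ by $n$ times logarithmic factors, in expectation, by discarding actions and restarting from a random policy. Their deterministic method retains the factor $m$, and they raise the possibility of a deterministic improvement. The idea of adding sampled policies to policy iteration also appears in Chang (2013).

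In this paper we strengthen the finite convergence result in two ways.

1. We add a small, explicit set of policies at each iteration. With at most $d$ actions per state, the number of iterations becomes $O(n\tau\ln\min\{d,\tau\})$ for every parameter set. Even for a precise parameter, this is of smaller order than Scherrer's bound, and it removes both the randomness and the factors logarithmic in $m$ from the iteration count of Graur, Sidford and Tu.
2. For the unmodified algorithm we prove, for every parameter set, a bound that is asymptotically half of Scherrer's. For Howard's algorithm we lower the coefficient of $m\tau\ln\tau$ to one quarter. Both constants are attained, the first by an unfavorable resolution of ties.

These results count iterations. We do not bound the total number of policies held when the parameter is imprecise.

Section 1 states the problem. Section 2 presents the modified algorithm, and Section 3 analyzes the unmodified one. Section 4 contains three examples that supply the lower bounds. The final section lists what remains open.

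## 1. The Infinite Horizon Problem

We use the following notation:

- $S$ is the state space, with $n$ elements.
- $A(i)$ is the action set at state $i$. These sets are disjoint, their total size is $m$, and the largest has size $d\ge2$.
- $\Lambda=\prod_iA(i)$ is the set of parameter independent policies.
- $\mathscr P\subseteq\mathbf R^N$ is the nonempty set of parameter values.

The assumptions are those of White and El-Deib:

**A1.** The one-transition value function is $h(i,\rho,a,v)=h^1(a)+h^2(a)\rho+p_av(\cdot,\rho)$.

**A2.** Each row vector $p_a$ is nonnegative, with sum at most $\beta<1$.

Increasing $\beta$ if necessary, we assume $\tau=1/(1-\beta)\ge3$. Let $Hv(i,\rho)=\max_{a\in A(i)}h(i,\rho,a,v)$. Let $f_\lambda$ be the value of policy $\lambda$, and let $f=\max_\lambda f_\lambda$ be the fixed point of $H$. A policy is *greedy for $v$ at $\rho$* if it attains $Hv(i,\rho)$ at every state $i$.

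The *basic algorithm* of White and El-Deib is as follows:

0. Choose a nonempty $\Lambda_0\subseteq\Lambda$ and put $k=0$.
1. Compute $v_k=\max_{\lambda\in\Lambda_k}f_\lambda$.
2. Discard the policies that attain this maximum nowhere.
3. For each $\rho$, select one or more policies greedy for $v_k$ at $\rho$, and let $\Lambda_{k+1}$ be the set selected. Make $\Lambda_{k+1}=\Lambda_k$ if this can be done.
4. Stop if $\Lambda_{k+1}=\Lambda_k$. Otherwise increase $k$ and return to Step 1.

White and El-Deib describe Step 3 both as taking all greedy policies and as reading them from one maximizing parameter dependent policy. Our wording covers both. *Howard's algorithm* is the case in which $\mathscr P$ and every $\Lambda_k$ are singletons.

Let $I$ be the least $k$ with $v_k=f$. The set $\Lambda_{I+1}$ contains an optimal policy for each $\rho$, and each of its members is optimal for some $\rho$. Hence the algorithm stops no later than with $\Lambda_{I+2}=\Lambda_{I+1}$.

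Our upper bounds are proved for one $\rho$ at a time. Fix $\rho$ and suppress it. The *gap* of $a\in A(i)$ is $c_a=f(i)-h(i,\rho,a,f)\ge0$, and every state has an action of gap zero. Let $c(\lambda)$ be the largest gap used by $\lambda$, and define

$$Tu(i)=\min_{a\in A(i)}\{c_a+p_au\},\qquad W_\lambda=\sum_{j\ge0}P_\lambda^j,$$

where $P_\lambda$ has rows $p_{\lambda(i)}$. The row sums of $W_\lambda$ are at most $\tau$, and $T(f-v)=f-Hv$.

Let $\lambda_{k+1}\in\Lambda_{k+1}$ be greedy for $v_k$ at $\rho$. Using the maximum norm, put

$$u_k=f-v_k,\qquad g_k=f-f_{\lambda_k},\qquad e_k=\|u_k\|,\qquad E_k=\|g_k\|.$$

The following facts are standard for Howard's algorithm. They remain true whatever other policies $\Lambda_{k+1}$ contains.

**Lemma 1.** *For all $\lambda$ and $k$,*

$$c(\lambda)\le\|f-f_\lambda\|\le\tau c(\lambda),\tag{1}$$

$$u_k-g_{k+1}=W_{\lambda_{k+1}}(u_k-Tu_k),\tag{2}$$

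$$0\le u_{k+1}\le g_{k+1}\le Tu_k\le u_k,\qquad \|Tu_k\|\le\beta e_k.\tag{3}$$

**Proof.** The vector $u=f-f_\lambda\ge0$ satisfies $u(i)=c_{\lambda(i)}+p_{\lambda(i)}u$. This gives (1) and $Tu\le u$. Since $T$ is monotone and $u_k$ is a minimum of such vectors, $Tu_k\le u_k$.

Greediness gives $Tu_k-g_{k+1}=P_{\lambda_{k+1}}(u_k-g_{k+1})$, which is (2). In turn, (2) gives $g_{k+1}\le Tu_k$. The inequality $u_{k+1}\le g_{k+1}$ holds because $\lambda_{k+1}\in\Lambda_{k+1}$. The norm bound follows by using actions of gap zero. ∎

## 2. Policy Iteration with Probes

A *box* is a nonempty set of policies of the form $R=\prod_iA'(i)$. Let $b\ge3/2$. A *$b$-probe set* for $R$ is a set of policies that meets every box $R'\subseteq R$ with $|R'|\ge|R|/b$. This notion involves neither rewards nor transitions.

The *probing algorithm* is as follows:

0. Choose a nonempty $\Lambda_0\subseteq\Lambda$ and put $k=0$.
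1. Compute $v_k=\max_{\lambda\in\Lambda_k}f_\lambda$ and $r_k(\rho)=\max_i\,(Hv_k-v_k)(i,\rho)$. Stop if $r_k$ vanishes on $\mathscr P$.
2. Say that $a\in A(i)$ *survives* at $\rho$ if
$$h(i,\rho,a,v_k)\ge v_k(i,\rho)-2\tau r_k(\rho).$$
Let $R_k(\rho)$ be the box of policies that use only surviving actions.
3. Let $\Lambda_{k+1}$ consist of one greedy policy for each $\rho$, together with a $b$-probe set for each of the distinct boxes $R_k(\rho)$.
4. Increase $k$ and return to Step 1.

The algorithm stops exactly when $v_k=f$. One more greedy step then yields an optimal policy for each $\rho$. All functions compared in Steps 1–3 are piecewise affine in $\rho$, so the steps can be carried out on a finite polyhedral partition, as in the basic algorithm.

Step 2 is an elimination test of the kind introduced by MacQueen (1967). The probe set takes the place of the random restart of Graur, Sidford and Tu. There is no need to identify the useful probe, since Step 1 takes a maximum.

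**Proposition 1.** *Assume A1 and A2, and let $L=2+\lfloor\tau\ln(3\tau^2)\rfloor$. For every $\mathscr P$ and $\Lambda_0$, the probing algorithm satisfies*

$$I\le1+L\,\frac{\ln|\Lambda|}{\ln b}.\tag{4}$$

*In particular:*

*(a) With at most $d$ probes per box, $I=O(n\tau\ln\tau\ln d)$.*

*(b) With probe sets constructed deterministically in time polynomial in $m$, $I=O(n\tau\ln\tau)$.*

*(c) With probe sets constructed deterministically in time polynomial in $m$ and $\tau$, $I=O(n\tau\ln\min\{d,\tau\})$.*

We prove two lemmas first. One constructs the probe sets. The other shows that probing shrinks the surviving box geometrically.

The construction uses the following theorem of Linial, Luby, Saks and Zuckerman (1997). Given $n$, $d$ and $0<\varepsilon<1$, one can construct deterministically, in time polynomial in $nd/\varepsilon$, a subset of $\{0,\dots,d-1\}^n$ that meets every product set of density at least $\varepsilon$. Its size is polynomial in $d\ln(3n)/\varepsilon$.

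**Lemma 2.** *Every box has an explicit $\frac32$-probe set of size at most $d$. For every $b\ge3/2$, it has a $b$-probe set of size polynomial in $bd\ln(3n)$, constructible in time polynomial in $bdn$.*

**Proof.** Number the $d_i$ elements of $A'(i)$ from zero, and map $t\in\{0,\dots,d-1\}$ to the element numbered $t\bmod d_i$. Each element has between $d/(2d_i)$ and $2d/d_i$ preimages. Suppose that $R'$ retains a fraction $z_i$ of $A'(i)$, where $\prod_iz_i\ge1/b$.

For the first claim, take the $d$ policies obtained by using the same $t$ at every state. The fraction of values of $t$ giving a policy outside $R'$ is at most

$$2\sum_i(1-z_i)\le-2\sum_i\ln z_i\le2\ln\tfrac32<1.$$

For the second, the preimage of $R'$ is a product set whose $i$th factor has density at least $\max\{z_i/2,\,2z_i-1\}$. This is at least $z_i^3$: use the first term if $z_i\le0.7$ and the second otherwise. Apply the cited theorem with $\varepsilon=b^{-3}$ and take the image of the resulting set. ∎

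**Lemma 3.** *Fix $\rho$. Every $R_k$ is nonempty, and if $e_{k+1}>0$, then $|R_{k+L}|<|R_k|/b$.*

**Proof.** For the purpose of the proof, continue the iteration past its stopping point. By (3), $e_k/\tau\le r_k\le e_k$. For $a\in A(i)$,

$$v_k(i)-h(i,\rho,a,v_k)=c_a+p_au_k-u_k(i),$$

and the right side differs from $c_a$ by at most $e_k$. Hence

$$c_a\le e_k\ \Longrightarrow\ a\text{ survives at iteration }k\ \Longrightarrow\ c_a\le3\tau e_k.\tag{5}$$

In particular, actions of gap zero always survive.

Let $\bar c$ be the least number for which $R'=\{\lambda\in R_k:c(\lambda)\le\bar c\}$ has at least $|R_k|/b$ elements. The set $R'$ is a box, so $\Lambda_{k+1}$ contains one of its members. By (1), $e_{k+1}\le\tau\bar c$.

The choice of $L$ gives $3\tau^2\beta^{L-1}<1$. If $a$ survives at iteration $k+L$, then (3) and (5) yield

$$c_a\le3\tau\beta^{L-1}e_{k+1}<e_{k+1}/\tau\le\min\{\bar c,e_k\}.$$

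By (5) again, $a$ survived at iteration $k$. Thus $R_{k+L}\subseteq\{\lambda\in R_k:c(\lambda)<\bar c\}$. By the minimality of $\bar c$, this set has fewer than $|R_k|/b$ elements. ∎

**Proof of Proposition 1.** If $e_{jL+1}>0$, then Lemma 3 applies at $k=0,L,\dots,jL$ and gives

$$1\le|R_{(j+1)L}|<|\Lambda|\,b^{-(j+1)}.$$

This is impossible for $j=\lceil\log_b|\Lambda|\rceil-1$. That value of $j$ does not depend on $\rho$, so (4) follows. Since $\ln|\Lambda|\le n\ln d$, parts (a), (b) and (c) follow from Lemma 2 with $b=3/2$, $b=m$ and $b=m\tau$, respectively. ∎

For a precise parameter, the argument also bounds the total work. Suppose that a policy can be evaluated in $O(n^\omega)$ arithmetic operations.

**Corollary 1.** *If $\mathscr P$ is a singleton and every state has $d$ actions, an optimal policy can be found deterministically in $O\big((mn^\omega+mn^2\tau\ln\tau)\ln d\big)$ arithmetic operations.*

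**Proof.** Start from the value of any policy and put $v_{k+1}=Hv_k$. When $L$ divides $k$, also take the pointwise maximum with the values of the $d$ probes of Lemma 2 for $R_k$.

Monotonicity of $T$ preserves $0\le Tu_k\le u_k$, and $e_{k+1}\le\beta e_k$. Hence the proof of Lemma 3 applies at multiples of $L$. There are $O(n\ln d)$ groups of $L$ steps, and each costs $O(dn^\omega+Lmn)$. ∎

This bound is nearly linear in $m$. The deterministic bounds of Graur, Sidford and Tu are $O(mn^\omega+m^2n\tau\ln\tau)$ and, up to logarithmic factors, $m^{\omega+1}\ln\tau$.

## 3. The Basic Algorithm

We now bound the number of iterations when no probes are used. Let

$$\Psi=\tau(\ln\tau+\ln\ln\tau+21).$$

**Proposition 2.** *Assume A1 and A2.*

*(a) Every run of the basic algorithm, for every $\mathscr P$, has $I\le\frac12(m-n)\Psi$.*

*(b) Every run of Howard's algorithm has $I\le\frac14m\Psi$.*

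Our starting point is Scherrer's argument. By (1), each positive $E_k$ lies in $[c_a,\tau c_a]$ for one of the at most $m-n$ actions of positive gap. By (3), $E_{k+1}\le\beta E_k$. Hence $I\le1+(m-n)(1+\tau\ln\tau)$, which implies both claims when $\tau<e^6$.

Assume from now on that $\tau\ge e^6$, and put

$$\theta=1/\ln\tau\in[1/\tau,1/6],\qquad\beta'=1-(1-\theta)/\tau,\qquad\ell_k=\tau\ln(E_k/E_{k+1})\ge1.$$

A *block* is a triple $k,k+1,k+2$ with $k$ odd and $E_{k+2}>0$. It is *regular* if $[E_{k+2},E_k]$ avoids $[c_a,4c_a]\cup\{\tau c_a/\theta\}$ for every action $a$. The intervals of different blocks have disjoint interiors and logarithmic length at least $2/\tau$. Thus at most $(m-n)(\tau+4)$ blocks are irregular.

In a regular block, each action is of one of three kinds:

- *large*, if $c_a>E_k$;
- *live*, if $4c_a<E_{k+2}$ and $E_k<\tau c_a/\theta$;
- *small*, if $c_a<\theta E_{k+2}/\tau$.

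By (1), the three policies of the block use no large action. For each time $l$ in the block,

$$\lambda_l(i)\text{ is small}\ \Longrightarrow\ g_l(i)\le\theta E_l/\tau+\beta E_l=\beta'E_l.\tag{6}$$

In particular, $\lambda_l$ uses a live action wherever $g_l$ is largest. The next two lemmas show that progress is faster when few actions are live. In both, the block is regular and $l\in\{k,k+1\}$.

**Lemma 4.** *If all live actions belong to one state $x$, then $\ell_l\ge2-\theta$.*

**Proof.** If $e_l\le\beta'E_l$, then $E_{l+1}\le\beta\beta'E_l$, and the claim follows.

Otherwise, $u_l\le g_l$ and (6) give $u_l(x)=e_l$, so $(u_l-Tu_l)(x)\ge e_l/\tau$. Also by (6), $g_{l+1}(x)=E_{l+1}$. Let $a=\lambda_{l+1}(x)$, and let $V$ be the $(x,x)$ entry of $W_{\lambda_{l+1}}$. All other actions of $\lambda_{l+1}$ are small, so $E_{l+1}\le Vc_a+\theta E_{l+1}$. Since $c_a<E_{l+1}/4$, we have $V\ge2$. Now (2) gives $E_{l+1}\le(1-2/\tau)e_l$, and hence $\ell_l\ge2$. ∎

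For the second lemma, list the actions at each state in order of nondecreasing gap. Take the coordinatewise minimum of the rows $p_a$ listed so far, and let $w_a\ge0$ be the decrease in the sum of its entries when $a$ is added. Put $w_a=0$ for the first action. At each state these numbers sum to at most 1. Let $w(x)$ be their sum over the live actions at $x$.

Let $B_l$ be the set of actions used by $\lambda_l$ at states where $g_l>\beta'E_l$. It is nonempty and, by (6), consists of live actions.

**Lemma 5.** *In Howard's algorithm, $B_l\cap B_{l+1}=\emptyset$. If $|B_l|=1$ and $g_{l+1}$ is largest at $x$, then $\ell_l\ge2-3\theta-w(x)$.*

**Proof.** Here $u_l=g_l$. An action $a\in B_l$ has $c_a+p_ag_l>\beta E_l\ge\|Tg_l\|$, so it is not greedy. This proves the first claim.

If $|B_l|=1$, the vector $\phi=(g_l-\beta'E_l)^+$ is supported on one state $y$, and $\phi(y)\le E_l/\tau$. By (3), $g_l-g_{l+1}\ge\phi$.

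Let $a=\lambda_{l+1}(x)$, which is live. In the list at $x$, the small actions come first and the live actions next. Hence some small action $a'\in A(x)$ has $p_{a'}(y)-p_a(y)\le w(x)$. Since $a$ is greedy,

$$\begin{aligned}E_{l+1}&=Tg_l(x)-p_a(g_l-g_{l+1})\\&\le c_{a'}+\beta\beta'E_l+(p_{a'}-p_a)\phi\\&\le\big[\beta\beta'+(\theta+w(x))/\tau\big]E_l.\end{aligned}$$

Finally, $\tau(1-\beta\beta')\ge2-2\theta$ and $\ell_l\ge\tau(1-E_{l+1}/E_l)$. ∎

**Proof of Proposition 2.** For a regular block, let $Q$ be the set of live actions and put $\ell=\ell_k+\ell_{k+1}\ge2$. For any action, the sum of $\ell$ over the blocks in which it is live is at most $\tau\ln(\tau/\theta)$.

(a) We have $\ell|Q|\ge4-2\theta$. This is immediate if $|Q|\ge2$ and follows from Lemma 4 if $|Q|=1$. Hence there are at most $(m-n)\tau\ln(\tau/\theta)/(4-2\theta)$ regular blocks.

(b) Put $w=\sum_{a\in Q}w_a$. We claim that

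$$\ell\,(|Q|+w)\ge8-24\theta.\tag{7}$$

This is immediate if $|Q|+w\ge4$. Lemma 5 gives $|Q|\ge2$, so three cases remain.

1. Suppose $|Q|=3$ and $w<1$. One of the disjoint sets $B_k,B_{k+1}$ is a singleton. Thus $\ell\ge3-3\theta-w$, and $\ell(3+w)\ge9-w^2-12\theta$.
2. Suppose $|Q|=2$ and both actions belong to one state. Lemma 4 gives $\ell\ge4-2\theta$.
3. Suppose $|Q|=2$, $w<2$, and the actions belong to different states. The sets $B_k,B_{k+1},B_{k+2}$ are singletons that alternate between the two actions. Applying Lemma 5 twice gives $\ell\ge4-6\theta-w$. Thus $\ell(2+w)\ge8+w(2-w)-24\theta$.

This proves (7). Since $\sum_{a:\,c_a>0}(1+w_a)\le m$, there are at most $m\tau\ln(\tau/\theta)/(8-24\theta)$ regular blocks.

In both parts, the first $k$ with $E_k=0$ is at most three more than twice the number of blocks. The claims follow from the count of irregular blocks and the inequality $\ln(\tau/\theta)/(1-3\theta)\le\ln\tau+\ln\ln\tau+8$. ∎

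## 4. Examples: Lower Bounds

We call the entries of $p_a$ the *weights* of $a$. Weights and rewards that are not mentioned are zero. Sending the missing mass to an absorbing state with reward zero turns each example into an ordinary discounted Markov decision process.

First consider a deterministic procedure that works in rounds with a precise parameter. In each round it names at most $B$ policies and receives their values. It may also obtain all numbers $h(i,\rho,a,v)$ in which $v$ is a pointwise maximum of one or more values already received. It has no other access to the rewards and transitions. The probing algorithm is such a procedure.

**Proposition 3.** *For every such procedure, and all $n$, $d$ and $\beta$, there is a problem with $d$ actions per state on which at least $\ln|\Lambda|/\ln(Bd)$ rounds are needed for the maximum of the received values to equal $f$.*

Thus, for fixed $\beta$, the bound (4) has optimal order whenever $B$ exceeds a suitable fixed power of $d\ln(3n)$. In that range Lemma 2 allows $b$ to be a fixed positive power of $B$.

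### Example 1

This is the familiar combination lock. Each state $i=1,\dots,n$ has one correct action. At state 1 it earns reward 1, and at $i>1$ it has weight $\beta$ on $i-1$. Thus $f_\lambda(i)=\beta^{i-1}$ if $\lambda$ is correct on $1,\dots,i$, and $f_\lambda(i)=0$ otherwise.

**Proof of Proposition 3.** Let $t=\lfloor\log_dB\rfloor+1$. In round $j\le n/t$, choose the correct actions on states $(j-1)t+1,\dots,jt$ so that no policy named in that round has all of them. This is possible because $d^t>B$.

Every value received so far then vanishes at states $i\ge jt$. Hence no answer depends on the choices still to be made, and the maximum differs from $f$ at state $n$. More than $n/t\ge n\ln d/\ln(Bd)$ rounds are therefore needed. ∎

We next show that the constants in Proposition 2 are sharp.

**Proposition 4.** *Let $\tau\to\infty$ with $m\ge\tau^4$. There are problems with at most $m$ state-action pairs having the following properties.*

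*(a) With $\mathscr P=[0,1]$, some run of the basic algorithm has $I\ge(\frac12-o(1))m\tau\ln\tau$.*

*(b) With any prescribed bounded $\mathscr P$ and any sufficiently small $h^2$, every run from a suitable single policy has $I\ge(\frac14-o(1))m\tau\ln\tau$. This includes Howard's algorithm.*

Both examples are described by costs, which are negated rewards. Every state has an action of cost zero, so costs are gaps and $u_k$ is the least cost of a policy in $\Lambda_k$. We call $c_a+p_au_k$ the *score* of $a$. Greedy actions are those of least score.

Fix $\epsilon\in(0,\frac12]$, let $\tau$ be large, and put $\gamma=1-(2+\epsilon)/\tau$ and $\mu=1-(2+2\epsilon)/\tau$. Then

$$\mu<\gamma<\beta^2-\epsilon/\tau.\tag{8}$$

Let $J$ be the largest even integer with $\mu^{-J}\le\tau/28$, so that $J\sim\tau\ln\tau/(2+2\epsilon)$.

*Ladders.* Each example specifies a number $\alpha_1\in\{\beta,\beta^2\gamma\}$. For $1\le t\le J$ define

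$$D_t=(1-\beta^2\alpha_1)\mu^{1-t},\qquad\alpha_t=(1-D_t)/\beta^2.$$

Since $D_1\le7/\tau$, we have $D_t\le1/4$ and $D_t(1-\beta\mu)\le1/\tau$. For $t\ge2$ this gives $\beta\alpha_{t-1}\le\alpha_t<\alpha_{t-1}\le\beta$. Hence $\alpha_t=\beta[(1-\xi_t)\alpha_{t-1}+\xi_t]$ for some $\xi_t\in[0,1)$.

A *ladder* attached to a state $x$ has states $F_1,\dots,F_J,Z$ and the following actions of cost zero:

- Each state has a *return*, with weight $\beta$ on $x$.
- For $t\ge2$, $F_t$ has a *link*, with weights $\beta(1-\xi_t)$ on $F_{t-1}$ and $\beta\xi_t$ on $x$.
- $Z$ has *pointers*, each with weight $\beta$ on one $F_t$.

Suppose a policy with cost vector $u$ has $u(F_1)=\alpha_1u(x)$, links $F_2,\dots,F_t$, and points $Z$ to $F_t$. Then

$$u(F_t)=\alpha_tu(x),\qquad\beta u(Z)=(1-D_t)u(x).\tag{9}$$

*Banks.* Put $s=\lceil4\tau/\epsilon\rceil$ and $Y=(m/\tau)^{1/2}$. Then $Y\ge\tau^{3/2}$ and $Y^3>m$. By the prime number theorem, we can choose $s$ primes in $(Y,2Y]$.

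A *bank* attached to $x$ has a ladder $(q,e)$ for each chosen prime $q$ and each residue $e$ modulo $q$. It gives $x$ the *paid actions* $a_0,\dots,a_{M-1}$, where $M\le m$. For each $q$, action $a_j$ has weight $\beta/s$ on the state $Z$ of ladder $(q,j\bmod q)$. The ladders contain $O(sYJ)=o(m)$ actions in all.

At time $l$, the *age* of $a_j$ is $l-jJ$, and the *phase* of ladder $(q,e)$ is $l-eJ$ modulo $qJ$. Intervals of phases are read modulo $qJ$. The ladders of $a_j$ have phases congruent to its age.

The next lemma shows that paid actions can share ladders without being chosen too early.

**Lemma 6.** *Let $X$ consist of $2J$ consecutive integers, and let $l\ge\min X$. Suppose $u_k(Z)=\beta U>0$ in every ladder whose phase is outside $X$. Then every paid action of age less than $\min X$ has score greater than $\gamma U$.*

**Proof.** Let the age be $\kappa$. Exactly two integers $r$ satisfy $\kappa+rJ\in X$, and both lie in $[1,m]$. The action's ladder for $q$ has phase in $X$ only if $q$ divides one of them. Since $Y^3>m$, this holds for at most four of the primes. The score is therefore at least $\beta^2(1-4/s)U$, which exceeds $\gamma U$ by (8). ∎

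### Example 2

Take $\alpha_1=\beta$ and one state $x$ with a bank. Each $Z$ has pointers to all its $F_t$, and $a_j$ costs $D_1\mu^{jJ+1}$. Add a state $y$ with a return to $x$, and give $x$ a free action with weight $\beta$ on $y$. Every state except $x$ may also *quit*, at cost 1 and with no weights.

Multiply all costs by $\rho\in[0,1]$. All $\rho>0$ have the same greedy policies, so we calculate at $\rho=1$. At $\rho=0$ every policy is greedy.

Use the time $l=k$. For $1\le k\le MJ$, exactly one paid action has age $\kappa\in[1,J]$. Let $\nu_k$ use this action at $x$. In each of its ladders, let $\nu_k$ return at $F_1$, link $F_2,\dots,F_\kappa$, and point $Z$ to $F_\kappa$. Let $\nu_k$ quit everywhere else. By (9), its cost at $x$ is $D_1\mu^{jJ+1}/D_\kappa=\mu^k$.

Number the iterations from 2. We show that there is a run with $\Lambda_k=\{\lambda_k,\nu_k\}$ for $2\le k\le MJ$, where:

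1. $\lambda_k$ never quits, and it agrees with $\nu_{k-1}$ wherever that policy does not quit;
2. $\lambda_k$ returns at $F_t$ in phases $[J+t,qJ+t-1]$, and at $Z$ in phases $[2J+1,qJ]$.

These conditions are compatible, so $\lambda_2$ exists. Assume that they hold at $k<MJ$.

The cost of $\lambda_k$ at $x$ is $\mu^{k-1}$, so $u_k(x)=\mu^k$. Policy $\nu_k$ quits at $y$ and at the states listed in condition 2, so $u_k=\beta\mu^{k-1}>\mu^k$ there. Induction along each ladder, for each of the two policies, gives

$$u_k(F_t)\ge\alpha_t\mu^k,\qquad\beta u_k(Z)\ge(1-D_J)\mu^k.$$

The first inequality is an equality wherever $\nu_k$ does not quit.

A return has score $\beta\mu^k$. It beats quitting, and it beats any link or pointer to a state listed in condition 2. Hence a greedy policy satisfies condition 2 at $k+1$.

In a ladder used by $\nu_k$, the link at $F_t$ has score $\alpha_t\mu^k<\beta\mu^k$ for $2\le t\le\kappa$. The states $F_t$ with $t>\kappa$ are listed in condition 2, so $Z$ chooses $F_\kappa$.

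At $x$, the action used by $\nu_k$ has score at most $\mu^k$. Every other action has a larger score:

- The free action has score $\beta^2\mu^{k-1}>\mu^k$.
- A younger paid action has score above $\gamma\mu^{k-1}$, by Lemma 6 with $X=[1,2J]$.
- An older paid action costs $D_J\mu^{jJ+J}>D_J\mu^k$, so its score exceeds $\mu^k$.

Thus a greedy policy also satisfies condition 1 at $k+1$. Select it for all $\rho>0$, and select $\nu_{k+1}$ at $\rho=0$. The choice $\Lambda_{k+1}=\Lambda_k$ is unavailable, since by (3) it would force $u_k=0$. This run has $I\ge MJ-1$.

### Example 3

In this example a clock takes the place of the choices made at $\rho=0$. We first take $h^2=0$.

Let $\alpha_1=\beta^2\gamma$. There are two states $x_0,x_1$, with subscripts read modulo 2. Each has its own bank and a free action with weight $\gamma$ on the other. Action $a_j$ at $x_\sigma$, $\sigma\in\{0,1\}$, costs $D_2\mu^{jJ+\sigma+4}$. Every ladder state has returns to both $x_0$ and $x_1$. Each $Z$ has pointers to its $F_t$ with $t$ even. The bank of $x_\sigma$ uses the time $l=k-\sigma$.

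To that bank add, for each chosen prime $q$, a ring of states $G_t$ indexed modulo $qJ$. Each has two actions of cost zero:

- *on*, with weight $\beta\gamma$ on $x_{\sigma+t}$;
- *off*, with weights $\beta-\epsilon/4$ on $x_{\sigma+t+1}$ and $\epsilon/4$ on $G_{t-1}$.

In ladder $(q,e)$, give $F_1$ a link with weight $\beta$ on $G_{eJ}$, which we call the *head* of the ladder. The rings add $o(m)$ actions.

At iteration $k$, a ladder state *follows* if it uses its return to $x_k$. For $4\le k\le MJ+3$, a policy is *on schedule at $k$* if:

1. $x_k$ uses the paid action with age in $[4,J+2]$, and $x_{k+1}$ uses its free action.
2. $G_t$ is on when $l-t$ is even. When $l-t$ is odd, $G_t$ is on if and only if exactly one of the following holds: $t$ is odd; $l-t\in[1,J+1]$ modulo $qJ$.
3. $F_1$ links in odd phases and in phases $[1,J+2]$, and follows otherwise.
4. For $t\ge2$, $F_t$ links in phases $[t,J+2]$ and follows in phases $[J+2+t,qJ+t-1]$.
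5. In phase $\kappa\in[3,J+2]$, $Z$ points to $F_t$, where $t$ is the largest even number below $\kappa$. It follows in phases $[2J+3,qJ+2]$.

All other choices are unrestricted. By condition 2, a head is on exactly in the even phases and in phases $[0,J+2]$.

*Evaluation.* Let a policy be on schedule at $k$, and let $\kappa$ be the age of its paid action, which is even. By (9), its cost at $x_k$ is $D_2\mu^{jJ+\sigma+4}/D_{\kappa-2}=\mu^k$. Measure costs and scores in units of $\mu^k$. Then:

- The costs at $x_k$, at $x_{k+1}$ and at a following state are $1$, $\gamma$ and $\beta$.
- If $l-t$ is even, $G_t$ costs $\beta\gamma$. If $l-t$ is odd, it costs $\beta\gamma^2$ when on and $\chi=\beta-\epsilon(1-\beta\gamma)/4$ when off.
- By (8), $\beta\chi>\gamma$. Hence $F_1$ costs more than $\gamma$ in phases $[J+3,qJ]$.
- By induction along the ladder, $F_t$ always costs at least $\alpha_t\gamma$, and $Z$ costs at least $(1-D_J)\gamma/\beta$.

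These statements, and (9) for the links and pointers prescribed in phases $[1,J+2]$, remain true for the minimum over any nonempty set of policies on schedule at $k$.

*Improvement.* Let $k<MJ+3$. We check that every policy greedy for this minimum is on schedule at $k+1$.

If $l-t$ is odd, the on and off scores at $G_t$ are $\beta\gamma^2<\chi$, so it is on next. If $l-t$ is even, they are $\beta\gamma$ and $\beta\gamma+\epsilon(z-\gamma)/4$, where $z\in\{\beta\gamma^2,\chi\}$ is the cost at $G_{t-1}$. Thus $G_t$ is off next exactly when $G_{t-1}$ is on now. This gives condition 2.

At a ladder state, the better return goes to $x_{k+1}$ and has score $\beta\gamma$. The link at $F_1$ has score at most $\alpha_1<\beta\gamma$ if the head is on, and $\beta\chi>\beta\gamma$ if it is off. This gives condition 3.

For $t\ge2$, the link at $F_t$ has score at most $\alpha_t<\beta\gamma$ in phases $[t-1,J+1]$. In phases $[J+1+t,qJ+t-2]$, the cost at $F_{t-1}$ exceeds $\gamma$, so the link's score exceeds $\beta\gamma$. This gives condition 4.

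In phase $\kappa\in[2,J+1]$, the states $F_t$ with $t\le\kappa$ link and the others follow. Thus $Z$ chooses the largest even $t\le\kappa$. In phases $[2J+2,qJ+1]$, all its pointers have score $\beta^2>\beta\gamma$. This gives condition 5.

It remains to examine $x_0$ and $x_1$. A paid action of age less than 3 has score above $\gamma$, by Lemma 6 with $X=[3,2J+2]$. One of age greater than $J+2$ costs more than $D_J$ in our units, so its score exceeds $D_J+(1-D_J)\gamma>\gamma$. Each of the two states has one remaining paid action.

At $x_k$, this action has score 1, and the free action wins with score $\gamma^2$. At $x_{k+1}$, it has odd age $\kappa\in[3,J+1]$ and score

$$D_{\kappa-1}\mu+(1-D_{\kappa-1})\gamma<\gamma.$$

It therefore beats the free action, whose score is $\gamma$. This gives condition 1.

Consequently, a run started from a policy on schedule at 4 holds only policies on schedule through $MJ+3$. At each of these times the free action is a strict improvement at $x_k$, so $I\ge MJ$.

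Every comparison used above is strict, and there are finitely many times and sets of policies. The conclusion therefore persists whenever $|h^2(a)\rho|$ is uniformly small enough on $\mathscr P$.

**Proof of Proposition 4.** All actions other than the paid ones number $o(m)$. We may therefore take $M=(1-o(1))m$ in Example 2 and $M=(\frac12-o(1))m$ in Example 3. Since $J\sim\tau\ln\tau/(2+2\epsilon)$ and $\epsilon$ is arbitrary, both claims follow. ∎

## 5. Conclusions

Under the assumptions of White and El-Deib, finite convergence can be replaced by iteration bounds that do not involve the parameter set. Their algorithm needs at most $(\frac12+o(1))m\tau\ln\tau$ iterations. Adding explicit probe sets lowers the count to $O(n\tau\ln\min\{d,\tau\})$. For a precise parameter and equal action sets, the same idea gives a deterministic exact algorithm whose work is nearly linear in the number of actions.

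Three questions remain open.

1. Proposition 3 establishes optimality only for fixed $\beta$. We do not know whether the factor $\tau\ln\tau$ in (4) is needed.
2. Example 2 relies on the choice among tied policies. If Step 3 keeps every greedy policy, we have shown only that the leading constant lies between $\frac14$ and $\frac12$.
3. We have not bounded the size of $\Lambda_k$ for an imprecise parameter. It would be useful to combine our iteration bound with the output-sensitive work bound of Oh and Kim.

## References

AKIAN, M., AND S. GAUBERT. 2013. Policy Iteration for Perfect Information Stochastic Mean Payoff Games with Bounded First Return Times Is Strongly Polynomial. arXiv:1310.4953.

ALEGRE, L. N., A. L. C. BAZZAN, D. M. ROIJERS, A. NOWÉ, AND B. C. DA SILVA. 2023. Sample-Efficient Multi-Objective Learning via Generalized Policy Improvement Prioritization. arXiv:2301.07784.

CHANG, H. S. 2013. Policy Set Iteration for Markov Decision Processes. *Automatica* **49**, 3687–3689.

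GRAUR, A., A. SIDFORD, AND T.-W. TU. 2026. Randomization for Faster Exact Optimization of Discounted Markov Decision Processes. arXiv:2606.05110.

HANSEN, T. D. 2012. Worst-Case Analysis of Strategy Iteration and the Simplex Method. Ph.D. thesis, Aarhus University.

HANSEN, T. D., P. B. MILTERSEN, AND U. ZWICK. 2013. Strategy Iteration Is Strongly Polynomial for 2-Player Turn-Based Stochastic Games with a Constant Discount Factor. *J. ACM* **60**, Article 1.

HOLLANDERS, R., J.-C. DELVENNE, AND R. M. JUNGERS. 2012. The Complexity of Policy Iteration Is Exponential for Discounted Markov Decision Processes. *Proc. IEEE Conference on Decision and Control*.

HOWARD, R. A. 1960. *Dynamic Programming and Markov Processes.* MIT Press, Cambridge, Mass.

LINIAL, N., M. LUBY, M. SAKS, AND D. ZUCKERMAN. 1997. Efficient Construction of a Small Hitting Set for Combinatorial Rectangles in High Dimension. *Combinatorica* **17**, 215–234.

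MACQUEEN, J. 1967. A Test for Suboptimal Actions in Markovian Decision Problems. *Opns. Res.* **15**, 559–561.

OH, E., AND K.-E. KIM. 2011. A Geometric Traversal Algorithm for Reward-Uncertain MDPs. *Proc. UAI*. arXiv:1202.3754.

REGAN, K., AND C. BOUTILIER. 2010. Robust Policy Computation in Reward-Uncertain MDPs Using Nondominated Policies. *Proc. AAAI*.

SCHERRER, B. 2016. Improved and Generalized Upper Bounds on the Complexity of Policy Iteration. *Math. Opns. Res.* **41**, 758–774.

WHITE, C. C., AND H. K. EL-DEIB. 1986. Parameter Imprecision in Finite State, Finite Action Dynamic Programs. *Opns. Res.* **34**, 120–129.

YE, Y. 2011. The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate. *Math. Opns. Res.* **36**, 593–603.

ZHONG, H., AND Y. YE. 2026. Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy. arXiv:2609.40147.
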